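\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}

\begin{document}
\title{\bf Learning the stationary density of a nonparametric autoregression: Laplace errors, composition structure and minimax optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Deep neural networks estimate a composition structured autoregression function at a rate $\phi_n$, up to logarithms, which is the same for Gaussian and Laplace errors.
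We ask how well the stationary density can be learned in this model, and find that the two errors behave differently.
With Gaussian errors, the minimax integrated squared risk is of order $1/n$ on every composition class.
With Laplace errors, its exact order is $n^{-1}+n^{-4/5}\phi_n^{3/10}$.
For $s$-H\"older autoregressions of order $d$, root-$n$ estimation is therefore possible if and only if $s\ge d$.
Below this threshold, the rate is polynomially faster than those given by marginal smoothing and by first-order debiasing.
It is attained by sorting the observations according to the size of their residuals and thresholding each group separately.
Any preliminary predictor can be used, for instance a sparse-penalized deep network.
We also find the minimax exponent in the uniform norm, where Laplace errors never allow the root-$n$ rate.

\section{Introduction}
The estimation of an autoregression function by deep neural networks is now well understood.
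Consider the stationary model
\begin{equation}\label{model}
Y_t=h(X_t)+\xi_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d}),
\end{equation}
where the errors $\xi_t$ are i.i.d.\ with density $g$.
On the composition classes of \cite{SH}, sparse-penalized deep neural network (SPDNN) estimators reach the rate $\phi_n$ of independent regression, up to logarithms; see \cite{KFK,KW}.
Kengne and Wade \cite{KW} treat standard Gaussian and standard Laplace errors side by side.
They obtain the same rate for both, in the $L_2$ norm of the stationary law.

This stationary law is itself unknown. It is the limit of the predictive distributions as the forecast horizon grows.
We study its one-dimensional marginal, whose density is
\begin{equation}\label{target}
f_h(y)=\int g\big(y-h(x)\big)\,P_h(dx),
\end{equation}
where $P_h$ is the law of $X_t$.
How fast can $f_h$ be learned, and does the answer depend on which of the two errors drives the process?

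There are two established approaches.
The first one smooths the observations $Y_t$ and ignores the dynamics; see \cite{Lac,Ler,DM} for dependent data.
For Laplace errors, $f_h-f_h''$ is the law of $h(X_t)$.
So $f_h'$ has bounded variation, and this regularity corresponds to the squared risk $n^{-4/5}$ \cite{DJKP}.
The second approach uses the convolution structure of (\ref{target}) to obtain root-$n$ estimators.
It goes back to \cite{Fre}, and was developed for linear and semiparametric time series in \cite{SC,SW07,Tru}.
The results closest to ours are \cite{ST,EJ,SW13}, on the response density in nonparametric regression.
These works allow an unknown error density.
On the other hand, they require smoothness and non-degeneracy conditions, such as a regular density for $h(X_t)$ or a strictly monotone $h$.
Such conditions fail on H\"older balls and composition classes, whose elements may be rough or locally constant.
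We know of no earlier minimax rate for this problem, and of no necessary smoothness condition for root-$n$ estimation.

We take $g$ as known and $h$ as bounded. Our contributions are the following.
\begin{enumerate}
\item \textbf{A risk bound for any preliminary predictor}.
For Laplace errors, we turn any predictor with $L_2$ error $\Delta$ into a density estimator with squared risk of order $n^{-1}+n^{-4/5}\Delta^{3/5}$.
A version that does not need to know $\Delta$ pays an additional $(\log n)/n$.
\item \textbf{Minimax optimality on H\"older and composition classes}.
\begin{itemize}
\item \textbf{Laplace errors}. The minimax integrated squared risk is of order $n^{-1}+n^{-4/5}\phi_n^{3/10}$, with no logarithmic gap. It is parametric exactly when $\phi_n\le n^{-2/3}$. The minimax squared uniform risk is $n^{o(1)}\min(\phi_n,n^{-2/3})$.
\item \textbf{Gaussian errors}. The minimax integrated squared risk is of order $1/n$ on every composition class, however rough.
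\end{itemize}
\end{enumerate}

Section \ref{sec:not} fixes the notation and assumptions, and Section \ref{sec:est} defines the estimator.
Its risk is bounded in Section \ref{sec:gen}.
The minimax rates are stated in Section \ref{sec:minimax}, and all proofs are in Section \ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:not}
We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\R)$, and $\|h\|_{2,P}^2=\int h^2dP$.
The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the model but not on $n$ or $h$.

Let $\mathcal C^\beta(D,K)$ be the H\"older ball of order $\beta$ and radius $K$ on $D$, with the convention of \cite{SH} that order $1$ means Lipschitz.
The composition class $\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ of \cite{SH,KW} consists of the functions $g_q\circ\dots\circ g_0$ on $[0,1]^d$.
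Here $g_i$ maps $[l_i,u_i]^{d_i}$ into $[l_{i+1},u_{i+1}]^{d_{i+1}}$, with $d_0=d$, $d_{q+1}=1$ and $|l_i|,|u_i|\le K$.
Each component of $g_i$ depends on at most $t_i\le d_i$ coordinates and has $\beta_i$-H\"older norm at most $K$.
Put $\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1)$.
As in \cite{KW}, we extend these functions by zero outside $[0,1]^d$.

\begin{itemize}
\item[\textbf{(A1)}] The errors are standard Laplace: $g(y)=e^{-|y|}/2$.
\item[\textbf{(A2)}] The function $h$ is measurable and $|h|\le K$.
\item[\textbf{(A3)}] The function $h$ ranges over a class $\cH$, which is one of the following.
\begin{itemize}
\item[(a)] $\cH=\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$, with $t_i\le\min(d_0,\dots,d_{i-1})$ and $K$ sufficiently large. We set $p=\max_i t_i/\beta_i^*$.
\item[(b)] $\cH=\mathcal C^s(\R^d,K)$, with $s>0$ and $K\ge1$. We set $p=d/s$.
\end{itemize}
\end{itemize}
The restrictions on $t_i$ and $K$ are those of \cite{SH,KW}, and are needed only for lower bounds.
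In both cases the rate for estimating $h$ is
\[
\phi_n=n^{-2/(2+p)}.
\]
Under \textbf{(A2)}, with Laplace or Gaussian errors, (\ref{model}) has a unique stationary solution, and it is geometrically mixing (Lemma \ref{lem:chain}).
The minimax risks are
\[
\cR_n(\cH)=\inf_{\widehat f}\sup_{h\in\cH}\E\|\widehat f-f_h\|_2^2,
\qquad
\cR_n^\infty(\cH)=\inf_{\widehat f}\sup_{h\in\cH}\E\|\widehat f-f_h\|_\infty^2,
\]
where $\widehat f$ is based on the stationary sample $(X_t,Y_t)_{1\le t\le n}$.
Our estimators use up to three consecutive blocks of $n$ observations.
Replacing $n$ by $\lfloor n/3\rfloor$ changes none of the rates.

\section{The estimator}\label{sec:est}
Assume \textbf{(A1)}.
Let $T:\R^d\to[-K,K]$ be a preliminary predictor, and set $T_t=T(X_t)$ and $e_t=Y_t-T_t$.
The conditional density of $Y_t$ is smooth except for a kink at $h(X_t)$.
If $T$ is accurate, only observations with a small residual $e_t$ fall near this kink.
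The other observations should therefore be left out when the fine structure of $f_h$ is estimated.

Fix an even $C^2$ function $\chi$, non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.
The tuning parameter $\delta$ belongs to the set $\mathcal D_n$ of powers of two in $[n^{-1/3}/2,1/2]$.
For the scales $u\in\{\delta,2\delta,4\delta,\dots,1\}$, put
\[
\chi_\delta(z)=\chi(z/\delta),\qquad
\chi_u(z)=\chi(z/u)-\chi(2z/u)\quad(\delta<u<1),\qquad
\chi_1(z)=1-\chi(2z).
\]
These functions are non-negative and sum to one. Define
\begin{equation}\label{AR}
A_u(z,v)=\chi_u(z)\big[g(z)-\ind_{\{u>\delta\}}\,v\,g'(z)\big],
\qquad
R_u(z,v)=\chi_u(z)g(z-v)-A_u(z,v).
\end{equation}

Let $(\psi_{jl})_{j\ge-1,\,l\in\mathbb Z}$ be an orthonormal basis of $L_2(\R)$ made of bounded, compactly supported wavelets with two vanishing moments.
Level $j=-1$ holds the translates of the scaling function. Set
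\[
\widehat a_u=\frac1n\sum_{t=1}^nA_u(\cdot-T_t,e_t),
\qquad
b_{ujl}=\frac1n\sum_{t=1}^n\chi_u(e_t)\psi_{jl}(Y_t)-\langle\widehat a_u,\psi_{jl}\rangle .
\]
We use soft thresholding, $\soft(b,\lambda)=\sgn(b)(|b|-\lambda)_+$, with level-dependent thresholds in the spirit of \cite{DJKP,DJ}:
\[
\omega_u=\Big(\frac{\delta^2\sqrt n}{u^3}\Big)^{2/5},
\qquad
\lambda_{uj}=
\begin{cases}
0&\text{if } j=-1\text{ or }2^j\le\omega_u,\\
2^j/(\omega_u\sqrt n)&\text{otherwise.}
\end{cases}
\]
The estimator is
\begin{equation}\label{estimator}
\widehat f_\delta=\sum_u(\widehat a_u+\widehat r_u),
\qquad
\widehat r_u=\sum_{j:\,2^j\le n}\ \sum_l\soft(b_{ujl},\lambda_{uj})\,\psi_{jl}.
\end{equation}

\section{Risk bounds in a general framework}\label{sec:gen}
The first theorem requires no smoothness of $h$ or $T$.

\begin{thm}\label{thm:general}
Assume \textbf{(A1)} and \textbf{(A2)}.
Let $T:\R^d\to[-K,K]$ be deterministic and measurable, and let $\Delta=\|h-T\|_{2,P_h}$.
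For every initial value $X_1$ and every $\delta\in\mathcal D_n$,
\[
\E\|\widehat f_\delta-f_h\|_2^2\le C\,n^{-4/5}\delta^{3/5}\Big(1+\frac{\Delta^2}{\delta^2}\Big),
\]
where $C$ depends only on $d$, $K$, $\chi$ and the wavelets.
The best $\delta$ gives a bound of order $n^{-1}+n^{-4/5}\Delta^{3/5}$.
\end{thm}

The choice of $\delta$ can be avoided by linear aggregation, as in \cite{RT}.
Compute $T$ from a first block and the estimators $\widehat f_\delta$, $\delta\in\mathcal D_n$, from a second one.
Let $(v_i)$ be an orthonormal basis of their span.
Set $\widetilde f=\sum_i\bar v_iv_i$, where $\bar v_i$ is the average of $v_i(Y_t)$ over a third block.

\begin{cor}\label{cor:adapt}
Assume \textbf{(A1)} and \textbf{(A2)}. For any predictor $T$ with $|T|\le K$ computed from the first block,
\[
\E\|\widetilde f-f_h\|_2^2\lesssim\frac{\log n}{n}+n^{-4/5}\big(\E\|T-h\|_{2,P_h}^2\big)^{3/10}.
\]
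\end{cor}

\begin{rmk}\label{rmk:compare}\hfill
\begin{itemize}
\item Only an $L_2$ guarantee on $T$ is used.
For the SPDNN estimator with the Huber loss, \cite[Section 5.1]{KW} gives $\E\|T-h\|_{2,P_h}^2\lesssim\phi_n(\log n)^\nu$ for $\nu>5$.
With this input, $\widetilde f$ attains the rate of Theorem \ref{thm:laplace} up to logarithms.
Our proofs do not use that bound.
\item The usual debiased estimator is $n^{-1}\sum_t[g(\cdot-T_t)-e_tg'(\cdot-T_t)]$.
Since $\|g(\cdot-v)-g+vg'\|_2\lesssim|v|^{3/2}$, its risk is $O(n^{-1}+\Delta^3)$.
When $n^{-1/3}\ll\Delta\ll1$, the bound of Theorem \ref{thm:general} is of smaller order than both $\Delta^3$ and $n^{-4/5}$.
\end{itemize}
\end{rmk}

\section{Minimax optimality for nonparametric autoregression}\label{sec:minimax}
\subsection{Laplace errors}
The next theorem is our main result.

\begin{thm}\label{thm:laplace}
Assume \textbf{(A1)} and \textbf{(A3)}. Then
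\[
\cR_n(\cH)\asymp\frac1n+\frac{\phi_n^{3/10}}{n^{4/5}}
\asymp
\begin{cases}
n^{-1}&\text{if }p\le1,\\[2pt]
n^{-\frac{4p+11}{5p+10}}&\text{if }p>1.
\end{cases}
\]
The rate is attained by (\ref{estimator}) with a least squares predictor $T$.
\end{thm}

Thus root-$n$ estimation is possible exactly when $\beta_i^*\ge t_i$ for all $i$ in case (a), and when $s\ge d$ in case (b).
In the uniform norm it is never possible.

\begin{thm}\label{thm:sup}
Assume \textbf{(A1)} and \textbf{(A3)}. For every $\varepsilon>0$,
\[
n^{-\varepsilon}\min\{\phi_n,n^{-2/3}\}\lesssim\cR_n^\infty(\cH)\lesssim\min\big\{\phi_n,(n^{-1}\log n)^{2/3}\big\}.
\]
\end{thm}

Both lower bounds remain valid when the error density is unknown, provided the Laplace density is among those allowed.

\begin{example}[Lipschitz and additive autoregressions]
For bounded Lipschitz autoregressions, $\cR_n\asymp n^{-1}$ when $d=1$, whereas $\cR_n\asymp n^{-19/20}$ when $d=2$.
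The exponent decreases to $4/5$ as $d$ grows.
Next, consider the class $\cG(1,(d,d,1),(1,d),(\beta,(\beta\vee1)d),K)$, used in \cite{KW} for an additive model with $\beta$-H\"older components.
It has $p=1/\beta$.
For every $d$, the rate is $n^{-1}$ if $\beta\ge1$ and $n^{-(11\beta+4)/(10\beta+5)}$ if $\beta<1$.
\end{example}

\subsection{Gaussian errors}
There is no transition in the Gaussian model.

\begin{thm}\label{thm:gauss}
Assume \textbf{(A3)}(a) and standard Gaussian errors. Then $\cR_n(\cH)\asymp n^{-1}$, whatever the value of $p$.
\end{thm}

\section{Proofs of the main results}\label{sec:proofs}
We start with three standard lemmas.
The errors are Laplace or Gaussian, and the Gaussian ones are considered only with \textbf{(A3)}(a).
Note that $P_0$, the stationary law for $h=0$, has density $g^{\otimes d}$.

\begin{lem}\label{lem:chain}
Assume \textbf{(A2)}.
\begin{itemize}
\item[(i)] The density of $X_{t+d}$ given $(Y_i)_{i<t}$ is at most $1$, and at least $c$ on $[0,1]^d$.
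Under \textbf{(A1)}, it lies between $e^{-dK}g^{\otimes d}$ and $e^{dK}g^{\otimes d}$.
The density of $P_h$ satisfies the same bounds.
\item[(ii)] The law of $X_{t+j}$ given $X_t$ is within $Ce^{-cj}$ of $P_h$ in total variation.
\item[(iii)] For any bounded measurable map $w$ from $\R^d$ into a separable Hilbert space, and any initial value,
\[
\E\Big\|\frac1n\sum_{t=1}^nw(X_t)-\int w\,dP_h\Big\|^2\le\frac Cn\sup_x\|w(x)\|^2 .
\]
\end{itemize}
\end{lem}
\begin{proof}
The conditional density is a product of $d$ translates of $g$, with shifts at most $K$. This gives its bounds.
The lower bound on the cube is Doeblin's condition.
It yields the existence and uniqueness of $P_h$, and (ii).
The bounds for $P_h$ follow by invariance.
For (iii), expand the square and apply (ii) to each cross term.
\end{proof}

\begin{lem}\label{lem:class}
Assume \textbf{(A3)}.
\begin{itemize}
\item[(i)] For $0<\epsilon\le1$, $\cH$ contains an $\epsilon$-net for $\|\cdot\|_{2,P_0}$ of cardinality at most $\exp(C\epsilon^{-p})$.
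In case (a), the same holds for the uniform norm.
\item[(ii)] Let $\zeta\in(0,1/2]$. There are $c_\zeta>0$ and an integer $t^*\ge1$ with the following property.
For every $k=m^{t^*}$, $m\ge1$, the cube $[0,1]^d$ splits into cells $Q_1,\dots,Q_k$ of volume $1/k$.
There are functions $0\le\kappa_i\le\ind_{Q_i}$, each equal to $1$ on a set of volume at least $(1-\zeta)/k$, such that
\[
h_\theta=\sum_{i=1}^k\theta_i\kappa_i\in\cH\qquad\text{whenever }\ 0\le\theta_i\le c_\zeta k^{-1/p}.
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) A $\beta$-H\"older ball on a cube of dimension $t$ has uniform-norm entropy $O(\epsilon^{-t/\beta})$ \cite[Theorem 2.7.1]{VW}.
In case (a), extend each $g_i$ by projecting onto its domain. It remains H\"older of order $\beta_i\wedge1$.
Approximating each $g_i$ within $\epsilon^{\beta_i/\beta_i^*}$ therefore changes the composition by $O(\epsilon)$.
This costs entropy $O(\epsilon^{-t_i/\beta_i^*})$, plus $O(\log(2/\epsilon))$ to discretize $l_i$ and $u_i$.
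In case (b), approximate $h$ within $\epsilon e^{|z|_1/4}$ on each cube $z+[0,1]^d$, $z\in\mathbb Z^d$.
This cube has $P_0$-measure $O(e^{-|z|_1})$, so the squared errors sum to $O(\epsilon^2)$ and the entropies to $O(\epsilon^{-p})$.
Doubling the radius places the net inside $\cH$.

(ii) We follow the construction in \cite[proof of Theorem 3]{SH}.
Choose $j$ with $t_j/\beta_j^*=p$, and put $t^*=t_j$ and $B=\beta_j^*/\beta_j$.
Let $0\le\vartheta\le1$ be smooth, compactly supported in $(0,1)^{t^*}$, and equal to $1$ on a set of volume at least $1-\zeta$.
Enumerate $\{0,\dots,m-1\}^{t^*}$ as $z_1,\dots,z_k$.
The function $\sum_i\theta_i^{1/B}\vartheta(m\,\cdot-z_i)$ has $\beta_j$-H\"older norm at most $1$ if $\theta_i\le c_\zeta m^{-\beta_j^*}=c_\zeta k^{-1/p}$.
Use it as the first component of $g_j$.
Let the earlier maps pass on the first $t^*$ coordinates, and let each later map $g_l$ raise the first coordinate to the power $\beta_l\wedge1$.
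This gives $h_\theta$ with $\kappa_i(x)=\vartheta(m(x_1,\dots,x_{t^*})-z_i)^B$ on the cube.
Case (b) is the same with $t^*=d$ and $B=1$.
\end{proof}

\begin{lem}\label{lem:pilot}
Assume \textbf{(A3)}. Let $T$ be the least squares estimator over the net of Lemma \ref{lem:class}(i) with $\epsilon=\phi_n^{1/2}$, taking the uniform net in case (a).
Then $\E\|T-h\|_{2,P_h}^2\lesssim\phi_n$.
In case (a), we also have $\mathbb P(\|T-h\|_\infty>Cn^{-c})\lesssim1/n$.
\end{lem}
\begin{proof}
For $h'$ in the net, let $D_t=(h'-h)(X_t)$ and $S(h')=\sum_t(D_t^2-2\xi_tD_t)$. Then $T$ minimizes $S$.
For a small constant $\lambda>0$, we have $\E e^{4\lambda v\xi_1}\le e^{\lambda v^2}$ whenever $|v|\le2K$.
Hence $\E\exp\sum_t(4\lambda\xi_tD_t-\lambda D_t^2)\le1$.
The Cauchy--Schwarz inequality, followed by Lemma \ref{lem:chain}(i) at the times $1+d,1+2d,\dots$, gives
\[
\E e^{-\lambda S(h')}\le\big(\E e^{-\lambda\sum_tD_t^2}\big)^{1/2}\le\exp\big(-cn\|h'-h\|_{2,P_0}^2\big).
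\]
Let $h^\circ$ be a point of the net within $\epsilon$ of $h$.
Sum over the net, and use $S(T)\le S(h^\circ)$ and $\epsilon^{-p}=n\epsilon^2$, to get
\begin{equation}\label{expo}
\E\exp\big(cn\|T-h\|_{2,P_0}^2-\lambda S(h^\circ)\big)\le e^{Cn\epsilon^2}.
\end{equation}
On differences of elements of $\cH$, the norms of $L_2(P_0)$ and $L_2(P_h)$ are equivalent.
So $\E S(h^\circ)\lesssim n\epsilon^2$, and Jensen's inequality proves the first claim.

In case (a), $\|h^\circ-h\|_\infty\le\epsilon$, and Chebyshev's inequality gives $\mathbb P(\lambda S(h^\circ)>cn\epsilon/2)\lesssim1/n$.
With (\ref{expo}), this shows that $\|T-h\|_{2,P_0}^2\le\epsilon$ with probability $1-O(1/n)$.
Finally, $T-h$ is H\"older of order $a=\prod_i(\beta_i\wedge1)$ on the cube, with a bounded constant.
Thus $\|T-h\|_\infty^{2+d/a}\lesssim\|T-h\|_{2,P_0}^2$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
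Put $D=h-T$, so that $|D|\le2K$ and $e_t=D(X_t)+\xi_t$.
By (\ref{target}) and (\ref{AR}), $f_h=\sum_u(a_u+r_u)$, where
\[
a_u=\int A_u\big(\cdot-T(x),D(x)\big)P_h(dx),\qquad
r_u=\int R_u\big(\cdot-T(x),D(x)\big)P_h(dx).
\]

\noindent\textbf{Step 1: Regularity of $r_u$.}
We claim that the distributional second derivative of $R_u(\cdot,v)$ is a measure with total mass
\begin{equation}\label{mass}
\|\partial_z^2R_u(\cdot,v)\|_{\rm TV}\le C(\delta^2+v^2)/u^2.
\end{equation}
Write $R_u(\cdot,v)=\chi_uG$, so that $(\chi_uG)''=\chi_u''G+2\chi_u'G'+\chi_uG''$.
We have $\|\chi_u'\|_1\le C$ and $\|\chi_u''\|_1\le C/u$.
Also $|g'|\le1/2$, and $g-g''$ is the unit mass at zero.
\begin{itemize}
\item If $u=\delta$, then $G=g(\cdot-v)-g$.
So $|G|\le|v|$, $|G'|\le1$ and $\|G''\|_{\rm TV}\le4$.
The mass is at most $C(1+|v|/\delta)$, which implies (\ref{mass}).
\item If $u>\delta$, then $G=g(\cdot-v)-g+vg'$, and $\chi_u$ vanishes on $[-u/2,u/2]$.
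Away from zero, $G$ is continuous, $|G|\le|v|$, $|G'|\le1+|v|$, and $G''$ has mass at most $3+|v|$.
The total mass is at most $C(1+|v|/u)$, which implies (\ref{mass}) when $|v|\ge u/4$.
\item If $u>\delta$ and $|v|<u/4$, then $G(z)=g(z)(e^{v\sgn z}-1-v\sgn z)$ for $|z|>u/4$.
There $|G|$, $|G'|$ and $|G''|$ are at most $v^2g$.
The mass is at most $Cv^2/u$, which again implies (\ref{mass}).
\end{itemize}
Set $\varrho=1+\Delta^2/\delta^2$. Integrating (\ref{mass}) gives
\[
\|r_u''\|_{\rm TV}\le V_u:=C\varrho\,\delta^2/u^2=C\varrho\,u\,\omega_u^{5/2}/\sqrt n .
\]
The mother wavelet has a bounded, compactly supported second antiderivative.
Two integrations by parts therefore yield
\begin{equation}\label{l1}
\sum_l|\langle r_u,\psi_{jl}\rangle|\le CV_u2^{-3j/2},\qquad j\ge0.
\end{equation}

\noindent\textbf{Step 2: The stochastic terms.}
We have $b_{ujl}=\langle r_u,\psi_{jl}\rangle+\langle W_u,\psi_{jl}\rangle+Z_{ujl}$, where
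\begin{align*}
W_u&=\frac1n\sum_tR_u\big(\cdot-T_t,D(X_t)\big)-r_u+\frac{\ind_{\{u>\delta\}}}{n}\sum_t\xi_t\,(\chi_ug')(\cdot-T_t),\\
Z_{ujl}&=\frac1n\sum_t\Big[\chi_u(e_t)\psi_{jl}(Y_t)-\int\chi_u(y-T_t)\psi_{jl}(y)g\big(y-h(X_t)\big)dy\Big].
\end{align*}
For $|v|\le2K$, the squared $L_2$ norms of $A_u(\cdot,v)$, $R_u(\cdot,v)$ and $\chi_ug'$ are at most $Cu$.
The terms containing $\xi_t$ are martingale differences.
Together with Lemma \ref{lem:chain}(iii), this gives
\begin{equation}\label{smoothpart}
\E\|W_u\|_2^2+\E\|\widehat a_u-a_u\|_2^2\le Cu/n.
\end{equation}
The summands of $Z_{ujl}$ are martingale differences bounded by $C2^{j/2}$.
Their conditional variances are at most
\[
v_{tl}=\int\chi_u(y-T_t)^2\psi_{jl}(y)^2g\big(y-h(X_t)\big)dy\le\tfrac12 .
\]
We have $\sum_l\psi_{jl}^2\le C2^j$, and $\chi_u$ is supported in $[-2u,2u]$ for $u<1$.
Hence $\sum_lv_{tl}\le C2^ju$. The factor $u$ is the gain from sorting the residuals.

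Rosenthal's inequality \cite[Theorem 2.12]{HH} bounds the fourth moment of a martingale, up to a constant, by the second moment of its predictable variation plus the sum of the fourth moments of its increments.
Here it gives $\E(nZ_{ujl})^4\le C(n+2^j)\,\E\sum_tv_{tl}$.
Thus, for $2^j\le n$,
\begin{equation}\label{moments}
\sum_l\E Z_{ujl}^2\le C2^ju/n,\qquad\sum_l\E Z_{ujl}^4\le C2^ju/n^2.
\end{equation}

\noindent\textbf{Step 3: The risk at one scale.}
Soft thresholding is $1$-Lipschitz.
By Bessel's inequality, removing $W_u$ from the coefficients changes $\widehat r_u$ by at most $\|W_u\|_2$, which is controlled by (\ref{smoothpart}).
After this removal, the levels with $\lambda_{uj}=0$ contribute at most $Cu(1+\omega_u)/n$ to the risk, by (\ref{moments}).

For $\lambda>0$, we have $|\soft(b+z,\lambda)-b|\le\min(|b|,2\lambda)+(|z|-\lambda)_+$.
The square of this bound is at most $4\lambda|b|+2z^4/\lambda^2$.
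By (\ref{l1}) and (\ref{moments}), a thresholded level $j$ therefore contributes at most
\[
C\Big(\lambda_{uj}V_u2^{-3j/2}+\frac{2^ju}{n^2\lambda_{uj}^2}\Big)
\le C\,\frac{u\omega_u}{n}\Big(\varrho\sqrt{\frac{\omega_u}{2^j}}+\frac{\omega_u}{2^j}\Big).
\]
The sum over $2^j>\omega_u$ is at most $C\varrho u\omega_u/n$.
The omitted levels $2^j>n$ contribute at most $CV_u^2n^{-3}\le Cu^{-4}n^{-3}\le Cu/n$, because $\Delta\le2K$ and $u\ge n^{-1/3}/2$.
Since $u\omega_u=n^{1/5}\delta^{4/5}u^{-1/5}$, we obtain
\[
\E\|\widehat a_u+\widehat r_u-a_u-r_u\|_2^2\le C\big(u/n+\varrho\,n^{-4/5}\delta^{4/5}u^{-1/5}\big).
\]

\noindent\textbf{Step 4: Summing over the scales.}
By Minkowski's inequality, it suffices to sum the square roots of these bounds.
Both sums are geometric, the first dominated by $u=1$ and the second by $u=\delta$.
The risk is thus at most $C(n^{-1}+\varrho n^{-4/5}\delta^{3/5})$.
The first term is absorbed because $\delta\ge n^{-1/3}/2$.
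The last assertion follows by taking $\delta\asymp\max(\Delta,n^{-1/3})$. \qed

\subsection{Proof of Corollary \ref{cor:adapt}}
Condition on the first two blocks.
Given the past, $v_i(Y_t)$ has variance at most $\|g\|_\infty\|v_i\|_2^2=1/2$.
Its conditional mean is $\langle v_i,g(\cdot-h(X_t))\rangle$, a function of $X_t$ which is bounded by $\|g\|_2$ and has $P_h$-mean $\langle v_i,f_h\rangle$.
By Lemma \ref{lem:chain}(iii), $\E(\bar v_i-\langle v_i,f_h\rangle)^2\le C/n$.
Pythagoras' theorem then gives
\[
\E\|\widetilde f-f_h\|_2^2\le\E\min_{\delta\in\mathcal D_n}\|\widehat f_\delta-f_h\|_2^2+C|\mathcal D_n|/n .
\]
Apply Theorem \ref{thm:general} conditionally on the first block, and then Jensen's inequality. \qed

\subsection{A testing lemma}
Both nonparametric lower bounds follow from the next lemma.
Its proof uses priors with matching moments, as in \cite{LNS}, inside an Assouad-type construction.
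The dependence is removed by drawing the chain from independent stacks of variables, a device used for finite Markov chains in \cite{Bil}.
It applies here because the Laplace law is self-decomposable \cite{KKP}.

\begin{lem}\label{lem:test}
Assume \textbf{(A1)} and \textbf{(A3)}, and let $\varepsilon>0$.
There are $c_0,c_1>0$ and $\delta_n\asymp\phi_n^{1/2}$ with the following property.
Let the integers $M=M_n\ge1$ and the numbers $\eta=\eta_n>0$ satisfy
\begin{equation}\label{conditions}
M\eta\le\delta_n,\qquad\eta\le n^{-\varepsilon}\delta_n,\qquad n\eta^3\le c_0M^2,\qquad M=o(n\phi_n).
\end{equation}
For large $n$, there are a prior on $\cH$ and functions $w_1,\dots,w_M$ with disjoint supports, with $\|w_m\|_2^2\lesssim\eta^{-3}$ and $\|w_m\|_1\lesssim\eta^{-1}$, such that every estimator satisfies
\[
\mathbb P\big(|\langle\widehat f-f_h,w_m\rangle|\ge c_1/M\big)\ge1/8,\qquad1\le m\le M .
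\]
The probability is over the prior and the sample.
\end{lem}
\begin{proof}
\textbf{Step 1: The prior.}
If $|h|\le1$, the density of $P_h$ on the cube is at least $c_d=(2e^2)^{-d}$.
Set $c_1=c_d/16$ and $\zeta=c_1/24$.
Apply Lemma \ref{lem:class}(ii) with $k\asymp n\phi_n$, and put
\[
\delta_n=\tfrac12c_\zeta k^{-1/p}\asymp\phi_n^{1/2},\qquad r=\lceil5n/k\rceil .
\]
Then $r\delta_n^2\lesssim1$. Fix an integer $N\ge1/\varepsilon$.

For $1\le m\le M$, let $I_m=((M+m-1)\eta,(M+m)\eta)$.
Let $x_{m,0}<\dots<x_{m,N}$ divide $I_m$ into $N+2$ equal parts.
The probability measure $\mu_m^{\pm}$ gives mass $2^{1-N}\binom Nl$ to each $x_{m,l}$ with $(-1)^l=\pm1$.
The difference $\mu_m^+-\mu_m^-$ is a multiple of an $N$th finite difference, so it annihilates polynomials of degree less than $N$.

Draw $\sigma$ uniformly from $\{-1,1\}^M$. Given $\sigma$, draw $\theta_1,\dots,\theta_k$ independently from
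\[
\mu_\sigma=\frac12\,\mathrm{Dirac}_0+\frac1{2M}\sum_{m=1}^M\mu_m^{\sigma_m},
\]
and set $h=h_\theta$. Since $0\le\theta_i\le2\delta_n$, we have $h\in\cH$, and $|h|\le1$ for large $n$.

\medskip\noindent\textbf{Step 2: The stationary density determines the signs.}
By rescaling a fixed smooth function, choose $\varphi_m$ compactly supported in $I_m$, with $|\varphi_m|\le1$, $|\varphi_m''|\lesssim\eta^{-2}$ and $\varphi_m(x_{m,l})=(-1)^l$.
The functions $w_m=\varphi_m-\varphi_m''$ have the stated norms.
Since $g-g''$ is the unit mass at zero,
\[
\langle f_h,w_m\rangle=\int\varphi_m(h(x))\,P_h(dx).
\]
We split this integral into the plateaus, where some $\kappa_i$ equals $1$, and the rest of the cube. The integrand vanishes outside the cube.

The number of indices $i$ with $\theta_i\in I_m$ is binomial with mean $k/(2M)\to\infty$.
It is at least $k/(4M)$ with probability tending to one.
On the plateaus of these cells $\varphi_m(h)=\sigma_m$, and on the other plateaus $\varphi_m(h)=0$.
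On this event, the plateaus contribute at least $c_d/(8M)=2c_1/M$ to $\sigma_m\langle f_h,w_m\rangle$.

The rest of the cube has volume at most $\zeta$.
At a point $x\in Q_i$, the relation $\theta_i\kappa_i(x)\in I_m$ forces $\kappa_i(x)>1/2$.
It then confines $\theta_i$ to an interval of length less than $2\eta$, which excludes zero and meets at most three of $I_1,\dots,I_M$.
This has probability at most $3/(2M)$.
The density of $P_h$ is at most $1$, so the expected absolute contribution of this region is at most $3\zeta/(2M)$.
By Markov's inequality, the contribution exceeds $c_1/M$ with probability at most $1/16$.
Hence, for large $n$,
\begin{equation}\label{identify}
\mathbb P\big(\sigma_m\langle f_h,w_m\rangle\ge c_1/M\big)\ge7/8.
\end{equation}

\noindent\textbf{Step 3: Reduction to independent stacks.}
Attach to the cell $Q_i$ a stack of $r$ independent variables with density $g(\cdot-\theta_i)$.
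For $\kappa\in[0,1]$, let $\xi^{(\kappa)}$ be zero with probability $\kappa^2$ and standard Laplace otherwise.
If $\xi$ is an independent standard Laplace variable, then so is $\kappa\xi+\xi^{(\kappa)}$, because its characteristic function is
\[
\frac1{1+\kappa^2z^2}\Big(\kappa^2+\frac{1-\kappa^2}{1+z^2}\Big)=\frac1{1+z^2}.
\]
Generate a path for $t=1-n,\dots,n$, starting from $X_{1-n}=0$.
If $X_t$ is outside the cube, draw $Y_t$ from $g$.
If $X_t\in Q_i$, take the next unused variable $U$ of stack $i$ and set $Y_t=\kappa U+\xi^{(\kappa)}$, with $\kappa=\kappa_i(X_t)$ and a fresh $\xi^{(\kappa)}$.
Stop if a stack runs out. This procedure does not use $\theta$.
With infinite stacks, it would produce exactly the chain (\ref{model}) with $h=h_\theta$.

By Lemma \ref{lem:chain}(i), the number of visits to $Q_i$ along one residue class of times modulo $d$ is stochastically at most $1+\mathrm{Bin}(\lceil2n/d\rceil,1/k)$.
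So some stack runs out with probability at most $kd\,e^{-cn/k}=o(1)$.
By Lemma \ref{lem:chain}(ii), the first $n$ steps bring the chain within $o(1)$ of stationarity.
Thus the stationary sample can be simulated from the stacks with total variation error $o(1)$, uniformly in $\theta$.

\medskip\noindent\textbf{Step 4: The stacks do not reveal the signs.}
Given $\sigma$, the stacks are i.i.d.\ with density
\[
q_\sigma(y)=\int\prod_{l=1}^rg(y_l-\theta)\,\mu_\sigma(d\theta)\ \ge\ \tfrac12g^{\otimes r}(y).
\]
Let $\sigma$ and $\sigma'$ differ only at coordinate $m$, and put $\nu=\mu_m^+-\mu_m^-$. Then
\begin{equation}\label{chi}
\int\frac{(q_{\sigma'}-q_\sigma)^2}{q_\sigma}\le\frac1{2M^2}\iint\Gamma(a,b)^r\,\nu(da)\,\nu(db),
\qquad
\Gamma(a,b)=\int\frac{g(y-a)g(y-b)}{g(y)}\,dy .
\end{equation}
For $0\le a\le b$, direct integration gives $\Gamma(a,b)=e^a+(e^{-a-b}-e^{2a-b})/3$.
With $z=|a-b|/2$, it follows that, for $a,b\in[0,1]$,
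\[
\Gamma(a,b)=\tfrac13e^{-a-b}+e^{(a+b)/2}\big(e^{-z}-\tfrac13e^{-3z}\big)=\Gamma_0(a,b)+O(|a-b|^3),
\]
where
\[
\Gamma_0(a,b)=\tfrac13e^{-a-b}+e^{(a+b)/2}\big(\tfrac23-\tfrac14(a-b)^2\big).
\]
The function $\Gamma_0$ is entire, and it equals $1+O(|a|^2+|b|^2)$ near the origin of $\mathbb C^2$.
As $r\delta_n^2\lesssim1$, we get $|\Gamma_0^r|\le C$ for complex $|a|,|b|\le3\delta_n$.
For the same reason, $|\Gamma^r-\Gamma_0^r|\le Cr\eta^3$ on $I_m^2$.

Expand $\Gamma_0^r$ around the center of $I_m^2$.
By Cauchy's estimates, the coefficient of order $(i,j)$ is at most $C\delta_n^{-i-j}$ in modulus.
Integration against $\nu\otimes\nu$ removes all terms with $i<N$ or $j<N$.
The right-hand side of (\ref{chi}) is therefore at most $CM^{-2}\big(r\eta^3+(\eta/\delta_n)^{2N}\big)$.

The Kullback--Leibler divergence is bounded by the chi-square divergence and adds over the $k$ stacks.
By (\ref{conditions}), its total is at most
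\[
C\big(n\eta^3M^{-2}+kn^{-2}\big)\le Cc_0+o(1).
\]
Choose $c_0$ so that this is at most $1/8$ for large $n$.
By Pinsker's inequality and Step 3, the laws of the sample given $\sigma$ and given $\sigma'$ are within $1/2$ in total variation.
Every guess of $\sigma_m$ is thus wrong with probability at least $1/4$.
In particular, $\mathbb P(\sigma_m\langle\widehat f,w_m\rangle\le0)\ge1/4$.
Combining this with (\ref{identify}) proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:laplace}}\label{sec:mainproof}
\textbf{Step 1: The upper bound.}
Compute the predictor $T$ of Lemma \ref{lem:pilot} from a first block.
On a second block, use $\widehat f_\delta$ with $\delta\asymp\max(\phi_n^{1/2},n^{-1/3})$.
Apply Theorem \ref{thm:general} conditionally on the first block.
Since $\E\Delta^2\lesssim\delta^2$, the risk is of order at most $n^{-4/5}\delta^{3/5}\asymp n^{-1}+n^{-4/5}\phi_n^{3/10}$.

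\medskip\noindent\textbf{Step 2: The parametric lower bound.}
This step holds for both error laws.
Use Lemma \ref{lem:class}(ii) with $k=1$ and $\zeta=1/2$.
Compare the zero function with $h=\theta\kappa_1$, where $\theta=1/(2\sqrt n)$.
Since $g'\in L_2$,
\[
f_h-f_0=-\theta\Big(\int\kappa_1dP_h\Big)g'+o(\theta)\quad\text{in }L_2,
\]
so $\|f_h-f_0\|_2^2\gtrsim1/n$.
The Kullback--Leibler divergence between $g(\cdot-v)$ and $g$ is at most $v^2/2$.
The two chains, run for $2n$ steps from the same point, therefore have divergence at most $1/4$.
By Pinsker's inequality and Lemma \ref{lem:chain}(ii), the two stationary samples are within $1/2$ in total variation for large $n$.
Le Cam's two-point argument gives $\cR_n(\cH)\gtrsim1/n$. This settles the case $p\le1$.

\medskip\noindent\textbf{Step 3: The lower bound for $p>1$.}
Apply Lemma \ref{lem:test} with $0<\varepsilon<(p-1)/(5p+10)$ and
\[
M=\big\lceil(n\delta_n^3/c_0)^{1/5}\big\rceil\asymp n^{(p-1)/(5p+10)},\qquad\eta=\delta_n/M .
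\]
The conditions (\ref{conditions}) hold for large $n$.
The $w_m$ are orthogonal, so Bessel's inequality bounds the risk under the prior from below:
\[
\E\|\widehat f-f_h\|_2^2\gtrsim\eta^3\sum_{m=1}^M\E\langle\widehat f-f_h,w_m\rangle^2
\gtrsim\frac{\eta^3}{M}=\frac{\delta_n^3}{M^4}\asymp n^{-4/5}\phi_n^{3/10}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sup}}
For the lower bound, apply Lemma \ref{lem:test} with $\varepsilon/2$ in place of $\varepsilon$, $M=1$ and $\eta=\min\{(c_0/n)^{1/3},n^{-\varepsilon/2}\delta_n\}$.
Since $\|w_1\|_1\lesssim1/\eta$, we have $\|\widehat f-f_h\|_\infty\gtrsim\eta$ with probability at least $1/8$.

For the upper bound, note that $g$ belongs to the Sobolev space $H^1(\R)$, whose norm dominates the uniform norm.
Take $T$ from Lemma \ref{lem:pilot}, and form $n^{-1}\sum_tg(\cdot-T_t)$ on a second block.
By Lemma \ref{lem:chain}(iii) in $H^1$ and the Lipschitz property of $g$, its squared uniform risk is $O(n^{-1}+\E\Delta^2)=O(\phi_n)$.

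Alternatively, use the histogram of the $Y_t$ with bin width $b=(n^{-1}\log n)^{1/3}$, set to zero outside $[-n,n]$.
Its bias is $O(b)$, because $f_h$ is Lipschitz and has exponential tails.
Its value on a bin is the bin average of $n^{-1}\sum_tg(\cdot-h(X_t))$ plus an average of martingale differences.
By the same $H^1$ argument, this function is within $O(n^{-1/2})$ of $f_h$, uniformly and in quadratic mean.
The martingale differences and their conditional variances are bounded by $1/b$.
By Bernstein's inequality for martingales and a union bound, all their averages are $O(\sqrt{\log n/(nb)})=O(b)$ with probability at least $1-n^{-2}$.
The squared uniform risk is therefore $O(b^2)$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}
The lower bound is Step 2 of Section \ref{sec:mainproof}.
For the upper bound, take $T$ from Lemma \ref{lem:pilot}.
Fix an integer $N$ so large that $\E\|T-h\|_\infty^{2N}\lesssim1/n$.
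Let $H_i$ be the monic Hermite polynomials, which satisfy $\E H_i(v+\xi_1)=v^i$. On a second block, set
\[
\widehat f=\frac1n\sum_t\sum_{i<N}\frac{(-1)^i}{i!}H_i(e_t)\,g^{(i)}(\cdot-T_t).
\]
Given the past, the $t$th summand has a bounded second moment in $L_2$.
Its conditional mean is
\[
w(X_t)=\sum_{i<N}\frac{(T_t-h(X_t))^i}{i!}\,g^{(i)}(\cdot-T_t).
\]
Martingale orthogonality and Lemma \ref{lem:chain}(iii) give $\E\|\widehat f-\int w\,dP_h\|_2^2\lesssim1/n$.
By Taylor's formula in $L_2$,
\[
\Big\|\int w\,dP_h-f_h\Big\|_2\le\|g^{(N)}\|_2\,\|T-h\|_\infty^N/N! .
\]
The square of the right-hand side has expectation $O(1/n)$. \qed

\end{document}
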